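\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ps}{p_{\mathrm{succ}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Strong converse for the classical capacity of finite-dimensional
quantum channels via the three-lines theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A channel obeys an exponential strong converse if, at each rate above its
classical capacity, every code succeeds with a probability that is
exponentially small in the number of channel uses. Wilde, Winter, and Yang
established this property for entanglement-breaking and Hadamard channels, and
in 2026 it was extended to unassisted communication over all
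finite-dimensional memoryless quantum channels. We give a one-page proof of
the general statement. It applies the three-lines theorem once, to an explicit
scalar function built from the code, and otherwise uses the Cauchy--Schwarz
and Jensen inequalities. The resulting bound holds at every blocklength. Its
exponent is not optimal, but it is explicit, depends only on the output
dimension and the gap to capacity, and is quadratic in the gap when the gap is
small. For entanglement-breaking and Hadamard channels, a standard entropy
argument, which we include, identifies the threshold with the single-letter
Holevo information.
\end{abstract}

\section{Introduction}

The classical capacity $C(\N)$ of a quantum channel $\N$ is the largest rate at
which messages can be sent over independent uses of $\N$ with vanishing error.
It is governed by the Holevo information
\begin{equation}
\chi(\N)\equiv\sup_{\{q_x,\omega_x\}}\ \sum_x q_x\,
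D\Big(\N(\omega_x)\,\Big\|\,\sum_y q_y\,\N(\omega_y)\Big),
\label{eq:chi}
\end{equation}
where the supremum is over finite ensembles of input states and
$D(\rho\|\sigma)\equiv\Tr\{\rho(\log\rho-\log\sigma)\}$.\footnote{Logarithms
are natural, all Hilbert spaces are finite-dimensional, and codes use neither
feedback nor shared entanglement.} The theorem of Holevo, Schumacher, and
Westmoreland \cite{Hol98,SW97} says that
\begin{equation}
C(\N)=\sup_{n\geq1}\frac1n\,\chi(\N^{\otimes n}).
\label{eq:HSW}
\end{equation}
The supremum can exceed $\chi(\N)$, because codewords may be entangled across
channel uses \cite{H09}.

The definition of capacity only forbids the error from vanishing at higher
rates. A \emph{strong converse} asserts that the error then tends to one.
Wolfowitz \cite{W57} proved this for classical channels, and Arimoto
\cite{A73} gave an exponential bound in terms of R\'enyi quantities. For
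quantum channels with product codewords the result is due to Ogawa and Nagaoka
\cite{ON99} and to Winter \cite{W99}. K\"onig and Wehner \cite{KW09} allowed
entangled codewords for certain covariant channels.

Wilde, Winter, and Yang \cite{WWY14} then proved the exponential strong
converse for all entanglement-breaking and Hadamard channels. Their proof
develops the sandwiched R\'enyi relative entropy and its data processing
inequality. It combines these with a minimax theorem, the multiplicativity of
maximum output norms \cite{K03,KMNR07,H07}, and a limit in the R\'enyi order.
Hadamard channels need a further perturbation and continuity argument.

Three recent proofs cover every channel. Cheng and Tomamichel \cite{CT26}
follow Arimoto's method and prove the required continuity of the regularized
R\'enyi capacity at order one. Beigi and Tomamichel \cite{BT26} turn a poor
code into a reliable one of nearly the same rate. They use smooth entropies, a
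one-shot coding theorem, and a low-degree polynomial approximation of the NOR
function, the last being inspired by Kondra \emph{et al.}~\cite{KBKBW26}.
Schmitt \cite{S26} proves an inequality for the entanglement cost and derives
a capacity formula from it. He then obtains a short proof of the strong
converse from these two results, the continuity of the entanglement cost, and
a greedy conditioning argument.

\section{Summary of results}

We give a direct proof that needs none of this preparation. Let $\N$ be any
channel with output dimension $d$. Theorem~\ref{thm:bound} states that every
code with $M$ messages for $n$ uses of $\N$ has average success probability
\[
\ps\leq\exp\big\{-s\,[\log M-\chi(\N^{\otimes n})]+8d^2s^2n\big\}
\qquad\text{for all }0<s\leq\tfrac12 .
\]
Above capacity, the gain is linear in $s$ and the loss is quadratic, so a
small $s$ gives the exponential strong converse (Theorem~\ref{thm:main}). In
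outline, the argument is as follows.

\begin{enumerate}
\item Let $P$ project onto the range of a Stinespring isometry of $\N$. We
apply to each purified channel output first its own decoding operator and then
$P^{\otimes n}$. After normalization, this gives an ensemble of legitimate
outputs, whose Holevo information is at most $\chi(\N^{\otimes n})$.

\item We regard $P$ as the value at $z=s$ of
\[
T(z)=P+\frac{z-s}{z+s}\,(I-P).
\]
This operator is unitary when $\re z=0$ and is within $4s$ of the identity
when $\re z=\frac12$.

\item From $T(z)^{\otimes n}$ and the ensemble we form a scalar function $f$.
Its modulus is at most $1$ on the first line and at most
$e^{4d^2sn}/\sqrt M$ on the second, while
$f(s)\geq\ps\,e^{-s\chi(\N^{\otimes n})}$. The three-lines theorem compares
these three numbers.
\end{enumerate}

The closest earlier work is Ref.~\cite{BT26}. From it come the idea of
replacing $P^{\otimes n}$ by an operator that has a cheap expansion into
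receiver--environment products, and the block expansion that bounds the cost
\cite[Lemma~2]{BT26}. Schmitt \cite[Section~3.2]{S26} also studies an ensemble
obtained by decoding and then projecting, and his Cauchy--Schwarz estimate of
a fidelity is a relative of \eqref{eq:CS} below. Complex interpolation was
applied to sandwiched R\'enyi entropies by Beigi \cite{B13}. Controlling an
analytic function by its values on a short boundary arc, which is in effect
what the factor $(z-s)/(z+s)$ does, is a classical device; see, for example,
Ref.~\cite{BE97}. What is new here, to our knowledge, is the function $f$ in
\eqref{eq:f}. It reaches $P^{\otimes n}$ exactly, so that nothing has to be
approximated, smoothed, or passed to a limit.

Our subject is the exponential strong converse itself, and we do not seek the
best exponent. In particular, we do not rederive the R\'enyi-type bound through
which Ref.~\cite{WWY14} reaches it. The exact exponent for
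entanglement-breaking channels is in Ref.~\cite{MO17}, and second-order
expansions for both classes of channels are in Ref.~\cite{SF26}.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:bound} contains
the main argument. Section~\ref{sec:add} is needed only to replace $C(\N)$ by
$\chi(\N)$ for entanglement-breaking and Hadamard channels.
Section~\ref{sec:final} chooses $s$, and ends with an optional refinement that
replaces $d^2$ by a multiple of $(\log d)^2$.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Channels and codes.} A channel from $A$ to $B$ has the form
$\N(\omega)=\Tr_E\{V\omega V^\dagger\}$ for an isometry $V:A\to B\otimes E$.
An $(n,M)$ code consists of arbitrary states $\omega_1,\ldots,\omega_M$ on
$A^n$ and operators $\Lambda_1,\ldots,\Lambda_M\geq0$ on $B^n$ with
$\sum_m\Lambda_m=I$. Its rate is $\frac1n\log M$, and its success probability
is
\[
\ps\equiv\frac1M\sum_m\Tr\{\Lambda_m\,\N^{\otimes n}(\omega_m)\}.
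\]
We omit identity factors in tensor products. A \emph{contraction} is an
operator of operator norm at most one.

\textbf{Powers of states.} Powers are taken on the support: if
$\rho=\sum_i r_i\ket{e_i}\bra{e_i}$ is a spectral decomposition with all
$r_i>0$, then $\rho^z\equiv\sum_i r_i^z\ket{e_i}\bra{e_i}$ for
$z\in\mathbb{C}$. This function of $z$ is entire and is bounded on vertical
strips of finite width. Its value is a contraction when $\re z=0$.

Suppose that the support of a state $\sigma=\sum_j t_j\ket{g_j}\bra{g_j}$,
written in the same way, contains that of $\rho$. Then the numbers
$r_i|\langle e_i|g_j\rangle|^2$ sum to one, and Jensen's inequality gives, for
real $s$,
\begin{equation}
\Tr\{\rho^{1-s}\sigma^s\}
=\sum_{i,j}r_i\,|\langle e_i|g_j\rangle|^2\,e^{-s(\log r_i-\log t_j)}
\geq e^{-sD(\rho\|\sigma)}.
\label{eq:jensen}
\end{equation}

\textbf{The three-lines theorem} \cite[Theorem~12.8]{Rudin}. Let $b,K>0$, and
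let $f$ be a bounded continuous complex function on the strip
$0\leq\re z\leq b$ that is holomorphic in the interior. If $|f|\leq1$ on the
line $\re z=0$ and $|f|\leq K$ on the line $\re z=b$, then
$|f(z)|\leq K^{(\re z)/b}$ throughout the strip.

\textbf{Entanglement-breaking and Hadamard channels.} A channel is
entanglement-breaking if it measures its input and prepares a state determined
by the outcome \cite{HSR03}. Splitting the measurement operators into rank-one
pieces, we can write it as
\begin{equation}
\N(\omega)=\sum_x\bra{\phi_x}\omega\ket{\phi_x}\,\tau_x,
\qquad\sum_x\ket{\phi_x}\bra{\phi_x}=I,
\label{eq:EB}
\end{equation}
with states $\tau_x$. Two channels are complementary if they are
$\Tr_E\{V(\cdot)V^\dagger\}$ and $\Tr_B\{V(\cdot)V^\dagger\}$ for the same
isometry $V$. By the Schmidt decomposition, their outputs on a pure input have
the same entropy $H(\rho)\equiv-\Tr\{\rho\log\rho\}$. A Hadamard channel is
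one that has an entanglement-breaking complement.

\section{Bounding the success probability with the three-lines theorem}
\label{sec:bound}

\begin{theorem}
\label{thm:bound}
Let $\N$ be a finite-dimensional channel with output dimension $d$. For every
$(n,M)$ code and every $s\in(0,\frac12]$,
\begin{equation}
\ps\leq\exp\big\{-s\,[\log M-\chi(\N^{\otimes n})]+8d^2s^2n\big\}.
\label{eq:bound}
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $\ps>0$. We may also assume that the codewords are pure,
because $\ps$ is affine in each of them. Let $\ket{\psi_m}\in B^n\otimes E^n$
be the image of the $m$th codeword under $V^{\otimes n}$. Put
$P\equiv VV^\dagger$ and $Q\equiv I-P$, and write
\[
P^{\otimes n}\Lambda_m\ket{\psi_m}=a_m\ket{\xi_m},
\]
where $a_m\geq0$ and $\ket{\xi_m}$ is a unit vector in the range of
$V^{\otimes n}$ (any such vector if $a_m=0$). Since $P^{\otimes n}$ fixes
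$\ket{\psi_m}$, we have
$\bra{\psi_m}\Lambda_m\ket{\psi_m}=a_m\langle\psi_m|\xi_m\rangle\leq a_m$.
Hence $a\equiv\frac1M\sum_m a_m\geq\ps$. Define
\[
q_m\equiv\frac{a_m}{Ma},\qquad
\rho_m\equiv\Tr_{E^n}\{\ket{\xi_m}\bra{\xi_m}\},\qquad
\sigma\equiv\sum_m q_m\rho_m .
\]
Each $\rho_m$ is an output of $\N^{\otimes n}$, so
$\sum_m q_mD(\rho_m\|\sigma)\leq\chi(\N^{\otimes n})$ by \eqref{eq:chi}. Terms
with $q_m=0$ are omitted from such weighted sums. Now let
\[
T(z)\equiv P+\frac{z-s}{z+s}\,Q=I-\frac{2s}{z+s}\,Q
\]
and
\begin{equation}
f(z)\equiv\frac1M\sum_m
\bra{\xi_m}\,\rho_m^{-z}\,\sigma^{z}\,T(z)^{\otimes n}\,\Lambda_m\ket{\psi_m}.
\label{eq:f}
\end{equation}
This function is holomorphic for $\re z>-s$ and bounded on the strip
$0\leq\re z\leq\frac12$.

\medskip\noindent\emph{The point $z=s$.} Here $T(s)=P$. By \eqref{eq:jensen}
and the convexity of the exponential,
\begin{equation}
f(s)=a\sum_m q_m\Tr\{\rho_m^{1-s}\sigma^s\}
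\geq a\sum_m q_m\,e^{-sD(\rho_m\|\sigma)}
\geq\ps\,e^{-s\chi(\N^{\otimes n})}.
\label{eq:middle}
\end{equation}

\medskip\noindent\emph{The line $\re z=0$.} Here $|z-s|=|z+s|$, so $T(z)$ is
unitary. Every operator in \eqref{eq:f} is therefore a contraction, and
$|f(z)|\leq1$.

\medskip\noindent\emph{The line $\re z=\frac12$.} Here
$\rho_m^{-\bar z}\rho_m\rho_m^{-z}$ is a projector and
$\sigma^{\bar z}\sigma^z=\sigma$. Let $X$ and $Y$ be contractions on $B^n$ and
$E^n$, respectively. Since $Y$ commutes with $\Lambda_m$ and
$\|Y\ket{\psi_m}\|\leq1$, the Cauchy--Schwarz inequality gives
\begin{align}
\big|\bra{\xi_m}\rho_m^{-z}\sigma^z(X\otimes Y)\Lambda_m\ket{\psi_m}\big|^2
&\leq\big\|\Lambda_mX^\dagger\sigma^{\bar z}\rho_m^{-\bar z}\ket{\xi_m}\big\|^2
\nonumber\\
&=\Tr\{\Lambda_mX^\dagger\sigma^{\bar z}
(\rho_m^{-\bar z}\rho_m\rho_m^{-z})\sigma^zX\Lambda_m\}\nonumber\\
&\leq\Tr\{\Lambda_m^2\,X^\dagger\sigma X\}.
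\label{eq:CS}
\end{align}
These bounds sum over $m$ to at most one, because $\sum_m\Lambda_m^2\leq I$.
By Cauchy--Schwarz again,
\begin{equation}
\Big|\frac1M\sum_m
\bra{\xi_m}\rho_m^{-z}\sigma^z(X\otimes Y)\Lambda_m\ket{\psi_m}\Big|
\leq\frac1{\sqrt M}.
\label{eq:product}
\end{equation}
It remains to expand $T(z)^{\otimes n}$ into such products. In an orthonormal
basis of $B$ we have $Q=\sum_{i,j=1}^d\ket i\bra j\otimes Q_{ij}$, and each
block $Q_{ij}$ is a contraction on $E$. Also $|2s/(z+s)|\leq4s$. Thus $T(z)$ is
a linear combination of products of contractions, with coefficients whose
moduli sum to at most $1+4d^2s$. Multiplying out, the same holds for
$T(z)^{\otimes n}$ with the sum at most $(1+4d^2s)^n\leq e^{4d^2sn}$. Applying
\eqref{eq:product} to each term yields $|f(z)|\leq e^{4d^2sn}/\sqrt M$.

\medskip
The three-lines theorem with $b=\frac12$ now gives
\[
f(s)\leq\big(e^{4d^2sn}/\sqrt M\big)^{2s}=e^{8d^2s^2n}M^{-s}.
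\]
Together with \eqref{eq:middle}, this is \eqref{eq:bound}.
\end{proof}

\section{Subadditivity of the Holevo information for entanglement-breaking and
Hadamard channels}
\label{sec:add}

The next fact is due to Shor \cite{S02} for entanglement-breaking channels. The
passage to complements is due to King, Matsumoto, Nathanson, and Ruskai
\cite{KMNR07} and to Holevo \cite{H07}. We include the usual proof. It uses the
concavity and subadditivity of the entropy, and the concavity of the
conditional entropy $H(\rho_{BB'})-H(\rho_B)$ in $\rho_{BB'}$ \cite{LR73}.

\begin{proposition}
\label{prop:add}
If $\N$ is entanglement-breaking or Hadamard and $\N'$ is any channel, then
$\chi(\N\otimes\N')\leq\chi(\N)+\chi(\N')$. Consequently
$\chi(\N^{\otimes n})\leq n\chi(\N)$ for all $n$.
\end{proposition}

\begin{proof}
We claim that the marginals of any pure input state $u$ on $AA'$ have
decompositions $u_A=\sum_k r_kv_k$ and $u_{A'}=\sum_x p_xw_x$ into pure states
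such that
\begin{equation}
H\big((\N\otimes\N')(u)\big)\geq
\sum_k r_kH(\N(v_k))+\sum_x p_xH(\N'(w_x)).
\label{eq:split}
\end{equation}
If $\N$ has the form \eqref{eq:EB}, define probabilities $p_x$ and pure states
$w_x$ by $p_xw_x=\bra{\phi_x}u\ket{\phi_x}$. The output is then
$\sum_x p_x\,\tau_x\otimes\N'(w_x)$. By concavity of the conditional entropy,
its entropy is at least $H(\N(u_A))+\sum_x p_xH(\N'(w_x))$. A spectral
decomposition of $u_A$ and concavity of the entropy give \eqref{eq:split}. All
the inputs in \eqref{eq:split} are pure, so no term changes when both channels
are replaced by complements. Hence the claim also holds when $\N$ is Hadamard.

The sum in \eqref{eq:chi} equals the entropy of the average output minus the
average of the output entropies. By concavity, it is therefore enough to
consider ensembles $\{q_j,u_j\}$ of pure inputs to $\N\otimes\N'$. With
$\bar u\equiv\sum_j q_ju_j$, subadditivity gives
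\[
H\big((\N\otimes\N')(\bar u)\big)\leq H(\N(\bar u_A))+H(\N'(\bar u_{A'})).
\]
Subtract from this the average over $j$ of \eqref{eq:split}. The decompositions
of the marginals of the $u_j$ combine into an ensemble on $A$ with average
$\bar u_A$ and an ensemble on $A'$ with average $\bar u_{A'}$. The right-hand
side thus becomes at most $\chi(\N)+\chi(\N')$. The last assertion follows by
induction on $n$.
\end{proof}

\section{Final steps for the strong converse}
\label{sec:final}

The second part of the following theorem is the strong converse of
Ref.~\cite{WWY14}. The first part is its extension \cite{CT26,BT26} to all
channels. Both come with an explicit exponent.

\begin{theorem}
\label{thm:main}
Let $\N$ be a finite-dimensional channel with output dimension $d$, and let
$\Delta>0$. For every $n\geq1$, every $(n,M)$ code of rate at least
$C(\N)+\Delta$ satisfies
\begin{equation}
\ps\leq\exp\Big\{-n\min\Big(\frac{\Delta^2}{32d^2},\frac\Delta4\Big)\Big\}.
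\label{eq:main}
\end{equation}
If $\N$ is entanglement-breaking or Hadamard, then $C(\N)=\chi(\N)$, so that
\eqref{eq:main} holds for every code of rate at least $\chi(\N)+\Delta$.
\end{theorem}

\begin{proof}
By \eqref{eq:HSW}, $\log M-\chi(\N^{\otimes n})\geq n\Delta$. Choose
$s=\min(\Delta/(16d^2),\frac12)$. Then $8d^2s\leq\Delta/2$, and
Theorem~\ref{thm:bound} gives $\ps\leq e^{-ns\Delta/2}$, which is
\eqref{eq:main}. The equality $C(\N)=\chi(\N)$ for the two classes follows
from \eqref{eq:HSW} and Proposition~\ref{prop:add}.
\end{proof}

The coding theorem \eqref{eq:HSW} serves here only to identify the threshold
$\sup_n\frac1n\chi(\N^{\otimes n})$ with the capacity.

\subsection{A narrower strip gives a logarithmic dependence on the dimension}

The strong converse is now proved. For large $d$, the same function $f$ gives
a better constant.

\begin{proposition}
\label{prop:log}
Let $\N$ be a finite-dimensional channel with output dimension $d\geq2$. For
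every $(n,M)$ code and every $s\in(0,1]$,
\[
\ps\leq\exp\big\{-s\,[\log M-\chi(\N^{\otimes n})]+87(\log d)^2s^2n\big\}.
\]
\end{proposition}

\begin{proof}
Put $b\equiv1/(4\log d)<\frac12$, and suppose first that $s\leq b$. We keep the
assumptions and notation of the proof of Theorem~\ref{thm:bound}. For
$S\subseteq\{1,\ldots,n\}$, let $Q_S$ act as $Q$ on the channel uses in $S$ and
as the identity on the others. Let $f_S$ be the function \eqref{eq:f} with
$Q_S$ in place of $T(z)^{\otimes n}$, so that
\[
f(z)=\sum_S\Big(\frac{-2s}{z+s}\Big)^{|S|}f_S(z).
\]
We have $|f_S|\leq1$ on $\re z=0$. Since $Q_S$ is a sum of $d^{2|S|}$ products
of contractions, \eqref{eq:product} gives $|f_S|\leq d^{2|S|}/\sqrt M$ on
$\re z=\frac12$. By the three-lines theorem,
$|f_S|\leq d^{4b|S|}M^{-b}=e^{|S|}M^{-b}$ on $\re z=b$. Summing over $S$ shows
that $|f|\leq(1+2es/b)^nM^{-b}$ on that line. The three-lines theorem on the
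strip of width $b$ then gives
\[
f(s)\leq\exp\{2es^2n/b^2\}\,M^{-s}=\exp\{32e(\log d)^2s^2n\}\,M^{-s}.
\]
As $32e<87$, the claim follows from \eqref{eq:middle}.

If $b<s\leq1$, we use $\ps\leq\frac1M\sum_m\Tr\{\Lambda_m\}=d^n/M$. It gives
$\ps\leq\ps^{\,s}\leq M^{-s}e^{sn\log d}$. This suffices, because
$s\log d\leq4s^2(\log d)^2$ and $\chi(\N^{\otimes n})\geq0$.
\end{proof}

Taking $s=\min(\Delta/(174(\log d)^2),1)$ shows that, for $d\geq2$, the minimum
in \eqref{eq:main} may be replaced by
$\min(\Delta^2/(348(\log d)^2),\Delta/2)$. Taking $s=1/\sqrt n$ instead shows
that every code with $\ps\geq1-\varepsilon>0$ satisfies
\[
\log M\leq\chi(\N^{\otimes n})
+\sqrt n\,\Big(87(\log d)^2+\log\frac1{1-\varepsilon}\Big).
\]

\section{Conclusion}

For finite-dimensional memoryless channels, the success probability of an
unassisted code can be compared directly with the ordinary Holevo information
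at the same blocklength. The only property of $\N^{\otimes n}$ used in the
comparison is that the projector onto its Stinespring range is a tensor power.
The special structure of entanglement-breaking and Hadamard channels enters
only afterwards, in evaluating the capacity. The constants we obtain depend on
the output dimension and ignore finer features of the channel. We do not know
whether another choice of $T(z)$ can produce the sharp coefficient of
$\sqrt n$.

\end{document}
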